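# Clustering consistency with Dirichlet process mixtures of overlapping components

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dirichlet process mixture with a prior on its concentration parameter can learn the number of components of a finite mixture. This has been proved for univariate components with disjoint supports. We consider location kernels with bounded support in any dimension $d$, allow arbitrary overlap, and obtain a necessary and sufficient condition for consistency: the base measure must give no mass to translates of the kernel that fit inside the support of the data. When the condition fails, no prior on the concentration parameter yields consistency. The condition holds for every mixture of at most $d$ components. If the kernel has convex support, it also holds whenever no $d+1$ components share a point, and whenever the number of components is below the illumination number of the support. The latter threshold is sharp, and equals $d+1$ for a ball and $2^d$ for a box. For semialgebraic supports we also determine all priors that give consistency and the exact rate of convergence.

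**Key Words**: Bayesian nonparametrics; Clustering; Consistency; Dirichlet process mixture; Illumination number; Overlapping components.

**Short/Running Title**: Clustering consistency under overlap

## 1 Introduction

Mixtures with an unbounded number of components are among the most used tools of Bayesian nonparametrics; see Ghosal and van der Vaart (2017). The standard construction draws a discrete distribution from the Dirichlet process $\mathrm{DP}(\alpha,Q_0)$ of Ferguson (1973) and integrates a kernel against it (Lo, 1984). Observations that share an atom form a cluster. The model therefore provides, together with a density estimate, a posterior distribution for the number of clusters in the sample.

If the data come from a mixture of $t$ components, one would like this posterior to concentrate at $t$. Miller and Harrison (2013, 2014) proved that it typically does not when $\alpha$ is fixed. In applications $\alpha$ is usually given a prior (Escobar and West, 1995), and Ascolani et al. (2023) discovered that this can restore consistency. Their general theorem concerns a univariate kernel that is supported on an interval and jumps at its endpoints. It requires a prior on $\alpha$ with a sufficiently light tail, and true components with pairwise disjoint supports. The last assumption means that the true partition can be read from the gaps in the data, and relaxing it is the first problem they leave open.

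Here we replace separation by a condition that is necessary and sufficient in every dimension. Call a location *hidden* if the kernel placed there puts no mass outside the support of the data. We show that consistency holds exactly when the hidden locations form a $Q_0$-null set. The kernel may jump or vanish smoothly at its boundary, and the tail of the prior on $\alpha$ is unrestricted.

On the real line, two intersecting supports hide every location between their centres. In higher dimensions overlap is often harmless: a disc, for instance, cannot be covered by two other discs of the same radius. The model can then count components that are arbitrarily close to one another. With a Gaussian kernel truncated to a box in $\mathbb R^{10}$, it is consistent for every mixture of at most $1023$ components. Section 5 compares these findings with other recent work.

## 2 Location mixtures and random partitions

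Let $g$ be a density on $\mathbb R^d$ and write $g_\theta=g(\cdot-\theta)$. The model is

$$
X_i\mid\theta_i\overset{\rm ind}{\sim}g_{\theta_i},\qquad \theta_i\mid\tilde P\overset{\rm iid}{\sim}\tilde P,\qquad \tilde P\mid\alpha\sim\mathrm{DP}(\alpha,Q_0),\qquad\alpha\sim\pi, \tag{1}
$$

where $\pi$ is a probability measure on $(0,\infty)$ that does not depend on $n$. Probabilities under (1) are denoted by $\mathrm{pr}$, and $K_n$ is the number of distinct values among $\theta_1,\dots,\theta_n$.

Let $\tau_s(n)$ be the set of partitions $A=\{A_1,\dots,A_s\}$ of $\{1,\dots,n\}$ into $s$ blocks, and put $a_k=|A_k|$. For nonatomic $Q_0$, the joint density of $X_{1:n}$ and $K_n$ at $(x_{1:n},s)$ is

$$
\int\frac{\alpha^s}{\alpha^{(n)}}\,\pi(d\alpha)\sum_{A\in\tau_s(n)}\prod_{k=1}^s(a_k-1)!\,m(x_{A_k}). \tag{2}
$$

Here $\alpha^{(n)}=\alpha(\alpha+1)\cdots(\alpha+n-1)$ and $m(x_{A_k})=\int\prod_{i\in A_k}g_\theta(x_i)\,Q_0(d\theta)$.

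The observations are in fact independent draws from a distribution $P$ with density

$$
f=\sum_{j=1}^t p_j\,g_{\theta_j^*}, \tag{3}
$$

where the weights $p_j$ are positive and the locations $\theta_j^*$ are distinct. *Consistency* means that $\mathrm{pr}(K_n=t\mid X_{1:n})\to1$ in probability. Convergence in probability, the symbols $O_P$ and $o_P$, and expectations of functions of the data all refer to sampling from $P$.

## 3 Main consistency results

Two conditions on the prior of $\alpha$ will be used.

* **A1.** *Absolute continuity*: $\pi$ has a Lebesgue density, also written $\pi$.
* **A2.** *Polynomial behaviour at the origin*: for some $\beta>-1$, the ratio $\pi(\alpha)/\alpha^\beta$ is bounded away from $0$ and $\infty$ near $0$.

These are the first two conditions of Ascolani et al. (2023). Their third, which bounds all moments of $\pi$ with a constant depending on the problem, is not needed. Every Gamma distribution is allowed, and so is the half-Cauchy.

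### 3.1 A necessary and sufficient condition for location families with bounded support

Let $S=\{g>0\}$. We assume the following of the kernel and the base measure.

* **B1.** The function $g$ and the set $S$ are bounded, and $\int_S g^{-\kappa}<\infty$ for some $\kappa\in(0,1]$.
* **B2.** There is $C$ such that $\int(\sqrt{g_u}-\sqrt g)^2\le C|u|^\gamma$ for all $u\in\mathbb R^d$, where either $\gamma=2$, or $\gamma=1$ and $\inf_S g>0$.
* **B3.** $Q_0$ has a bounded density $q_0$, which is bounded away from zero near each $\theta_j^*$.

The case $\gamma=1$ includes every density that is positive and Lipschitz on a convex body and zero elsewhere, such as uniform and truncated Gaussian densities. In particular it includes the setting of Theorem 1 of Ascolani et al. (2023), whose proof uses the same lower bounds on $g$ and $q_0$ (their T1 and T4). The case $\gamma=2$ includes $g(x)\propto(1-|x|^2)_+^b$ with $b>1$, and products of univariate kernels of that form.

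Define

$$
U=\bigcup_{j=1}^t(\theta_j^*+S),\qquad \ell(\theta)=\int_{U^c}g_\theta(x)\,dx,\qquad H=\{\theta:\ell(\theta)=0\}.
$$

Thus $\ell(\theta)$ is the mass that a component at $\theta$ places where no observation can fall, and $H$ is the set of hidden locations.

**Theorem 1.** *Let $P$ be as in (3) and assume B1–B3.*

1. *If $Q_0(H)=0$ and $\pi$ satisfies A1–A2, then $\mathrm{pr}(K_n=t\mid X_{1:n})\to1$ in probability.*
2. *If $Q_0(H)>0$, then consistency fails for every prior $\pi$.*

The criterion depends on the kernel only through $S$, and it does not involve the weights.

### 3.2 Consistency for specific supports

When $S$ is convex, its closure $\bar S$ is a convex body. A vector $v$ *illuminates* a boundary point $x$ if $x+\varepsilon v$ is interior to $\bar S$ for some $\varepsilon>0$. The *illumination number* $\mathrm{ill}(S)$ is the least number of vectors needed to illuminate the whole boundary. It is always at least $d+1$. It equals $d+1$ for smooth bodies and $2^d$ for boxes (Bezdek and Khan, 2016, Section 1 and Theorem 3.1).

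**Theorem 2.** *Assume B1–B3. In each of the following cases $Q_0(H)=0$, so that consistency holds under A1–A2:*

* *(a) $t\le d$;*
* *(b) $S$ is convex and no point belongs to more than $d$ of the sets $\theta_j^*+\bar S$;*
* *(c) $S$ is convex and $t<\mathrm{ill}(S)$.*

*Conversely, if $S$ is convex and $t\ge\mathrm{ill}(S)$, there is a nonempty open set of vectors $(\theta_1^*,\dots,\theta_t^*)$ satisfying B3 for which consistency fails, whatever the weights and the prior $\pi$.*

For $d=1$, case (b) is the complete separation assumed by Ascolani et al. (2023). For $d=2$ it allows any number of components with pairwise overlaps, provided no three meet. Cases (a) and (c) place no restriction on the overlap.

Under a mild integrability condition we can also remove A1–A2 and find the rate. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. Intervals, ellipsoids and polytopes are examples.

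**Theorem 3.** *Assume B1–B3 and*

$$
\int\{\log\ell(\theta)\}^2\,Q_0(d\theta)<\infty. \tag{4}
$$

*Condition (4) holds whenever $S$ is semialgebraic and $Q_0(H)=0$. Put $\Lambda=-\int\log\ell\,dQ_0\in(0,\infty)$. Let $\pi$ be any prior and let $\alpha_0$ be the infimum of its support. Then, for every $s\ge0$,*

$$
\mathrm{pr}(K_n=t+s\mid X_{1:n})\to e^{-\alpha_0\Lambda}\frac{(\alpha_0\Lambda)^s}{s!}
$$

*in probability. Hence consistency holds if and only if $\alpha_0=0$. In that case*

$$
\frac{\mathrm{pr}(K_n\ne t\mid X_{1:n})}{E(\alpha\mid K_n=t)}\to\Lambda
$$

*in probability, the denominator being computed under (1). For a Gamma prior with shape $\nu$ and any rate, $(\log n)\,\mathrm{pr}(K_n\ne t\mid X_{1:n})\to(t+\nu-1)\Lambda$ in probability.*

For example, let $g$ be uniform on $[-c,c]$ and let $P=Q_0$ be uniform on $[\theta^*-c,\theta^*+c]$. Theorem 2 of Ascolani et al. (2023) gives consistency for Gamma priors with rate at least $38$. Here $\ell(\theta)=|\theta-\theta^*|/(2c)$ on the support of $Q_0$. So, for every rate, the posterior probability of more than one cluster is asymptotic to $\nu(1+\log2)/\log n$.

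## 4 Methodology and proof technique

### 4.1 The roles of the prior and of the likelihood

Set

$$
Z_{n,s}=\frac{1}{n!\prod_{i=1}^nf(X_i)}\sum_{A\in\tau_s(n)}\prod_{k=1}^s(a_k-1)!\,m(X_{A_k}),
$$

with $Z_{n,s}=0$ if $s=0$ or $s>n$. By (2), for $0\le s\le n-t$,

$$
\frac{\mathrm{pr}(K_n=t+s\mid X_{1:n})}{\mathrm{pr}(K_n=t\mid X_{1:n})}=E(\alpha^s\mid K_n=t)\,\frac{Z_{n,t+s}}{Z_{n,t}}. \tag{5}
$$

This factorization comes from Ascolani et al. (2023), as does the idea of taking expectations to pass from partitions to block sizes. The second factor was studied earlier by Miller and Harrison (2014). Under A1–A2 the first factor has order $(\log n)^{-s}$. The question is therefore whether an extra cluster multiplies the second factor by $o(\log n)$.

Intuitively, an extra cluster of size $a$ at $\theta$ has weight $1/a$, and it keeps all its observations inside $U$ with probability $\{1-\ell(\theta)\}^a$. The sum of $\{1-\ell(\theta)\}^a/a$ over $a\le n$ converges to $-\log\ell(\theta)$ outside $H$, and grows like $\log n$ on $H$.

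### 4.2 Asymptotic behaviour of the likelihood factor

Let $\delta(\theta)=\min(1,\min_j|\theta-\theta_j^*|)$ and

$$
v_n=n^{-(t+1)/2-dt/\gamma},\qquad \Lambda_n=\int\delta(\theta)^{-1/4}\sum_{a=1}^n\frac{\{1-\ell(\theta)\}^{a/2}}{a}\,Q_0(d\theta).
$$

The inner sum is at most $\min\{1+\log n,\log(2/\ell)\}$, and $\delta^{-1/2}$ is $Q_0$-integrable. Hence $\Lambda_n=O(\log n)$. Dominated convergence gives $\Lambda_n=o(\log n)$ if $Q_0(H)=0$. Under (4), the Cauchy–Schwarz inequality gives $\Lambda_\infty=\lim\Lambda_n<\infty$.

The next three propositions assume B1–B3.

**Proposition 1.** *For $M\ge1$ there are events $\Omega_n(M)$ and constants $C_M$ such that $\sup_nP^{(n)}\{\Omega_n(M)^c\}\to0$ as $M\to\infty$, where $P^{(n)}$ is the law of the sample, and*

$$
E\{1_{\Omega_n(M)}Z_{n,t+s}\}\le C_M\,v_n\frac{(2\Lambda_n)^s}{s!}\qquad(n\ge3,\ s\ge0).
$$

**Proposition 2.** *We have $v_n/Z_{n,t}=O_P(1)$. If $Q_0(H)>0$, then also $v_n\log n/Z_{n,t+1}=O_P(1)$.*

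In particular $Z_{n,t}>0$ with probability tending to one, and ratios are always considered on that event.

**Proposition 3.** *Under (4), $Z_{n,t+s}/Z_{n,t}\to\Lambda^s/s!$ in probability for every $s\ge1$.*

Under overlap, both terms of the ratio are sums over a large number of partitions. We bound them from above by tests and from below by local prior mass. This is the scheme of Ghosal et al. (2000), applied to overfitted mixtures by Rousseau and Mengersen (2011), Hairault et al. (2022) and Ascolani (2026). The rates $n^{-1/\gamma}$ for a location parameter are classical (Ibragimov and Has'minskii, 1981). The use of polynomials vanishing at the true atoms is borrowed from the method of moments (Lindsay, 1989; Wu and Yang, 2020).

The difficulty here is that the prior gains only a factor $\log n$ per cluster, so the usual logarithmic losses cannot be afforded. We fix all clusters except $t$ principal ones, and show that any two choices of the principal clusters that fit the data are close to *each other*. The resulting loss depends on the locations of the remaining clusters but not on $n$, and it is integrable. This is the source of the factor $\delta^{-1/4}$ in $\Lambda_n$.

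## 5 Discussion

Several questions remain. Condition B2 excludes intermediate boundary behaviour, such as that of the Epanechnikov kernel, for which the Hellinger and $L^2$ distances between translates have different orders. We have also assumed a correctly specified kernel and a fixed $t$. Moreover, Theorem 3 shows that convergence under a Gamma prior is only logarithmic, so extra clusters can retain appreciable posterior probability in large samples.

Other recent work has mainly treated a nonrandom concentration parameter or a different prior. Alamichel et al. (2024) extend the inconsistency results to further nonparametric priors. For smooth, everywhere positive location kernels and a sufficiently large fixed $\alpha$, Ascolani (2026) shows that $K_n$ has posterior order $\log n$. Ohn and Lin (2023) control $K_n$ by letting $\alpha$ decrease with $n$, and Zeng et al. (2023) obtain consistency by modifying the stick-breaking weights. To our knowledge, consistency of $K_n$ under the unmodified model (1) had not previously been established for overlapping components.

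## Supplementary material

The proofs follow the references.

## References

Alamichel, L., Bystrova, D., Arbel, J. and Kon Kam King, G. (2024). Bayesian mixture models (in)consistency for the number of clusters. *Scand. J. Statist.* **51**. arXiv:2210.14201.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ascolani, F., Lijoi, A., Rebaudo, G. and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika* **110**, 551–558. arXiv:2205.12924.

Bezdek, K. and Khan, M. A. (2016). The geometry of homothetic covering and illumination. arXiv:1602.06040.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Escobar, M. D. and West, M. (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.* **90**, 577–588.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

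Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Hairault, A., Robert, C. P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. *Duke Math. J.* **8**, 457–459.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722–740.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* **12**, 351–357.

Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. *Adv. Neural Inf. Process. Syst.* **26**, 199–206.

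Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15**, 3333–3370.

Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli* **29**. arXiv:2007.09284.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Statist. Soc. B* **73**, 689–710.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

Zeng, C., Miller, J. W. and Duan, L. L. (2023). Consistent model-based clustering using the quasi-Bernoulli stick-breaking process. *J. Mach. Learn. Res.* **24**. arXiv:2008.09938.

---

# Supplementary Materials

## Summary

We first prove the propositions of Section 4 and then deduce the theorems of Section 3. Conditions B1–B3 hold throughout, and $n\ge3$.

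We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$, and identify an integrable function with the signed measure it defines. Positive constants $c,C$ may change from line to line. They may depend on $g,f,Q_0$, and on $M$ and $\pi$ where these appear. They do not depend on $n$, nor on the number of clusters unless it has been fixed.

By B1 and B2,

$$
\|g_\theta-g_{\theta'}\|+\|g_\theta-g_{\theta'}\|_1\le C|\theta-\theta'|^{\gamma/2}. \tag{S.1}
$$

Thus $\ell$ is continuous, and $\Theta=\{\ell<1\}$ is a bounded open set containing every $\theta_j^*$. Put $r_n=n^{-1/\gamma}$.

A *configuration* with $s$ clusters is a pair $(a,\theta)$, where $a_1,\dots,a_s$ are positive integers with sum $n$ and $\theta_1,\dots,\theta_s\in\mathbb R^d$ now denote the cluster locations. Its weights are $w_k=a_k/n$ and its density is $f_{a,\theta}=\sum_kw_kg_{\theta_k}$.

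Draw $a_k$ observations from $g_{\theta_k}$ for each $k$, all independently, and permute them uniformly at random. Let $P_{a,\theta}$ be the resulting law, and let $L_{a,\theta}$ be its density at $X_{1:n}$ divided by $\prod_if(X_i)$. There are $n!/\prod_ka_k!$ ordered partitions with block sizes $a$, so

$$
Z_{n,s}=\int L_{a,\theta}\,d\mu_s,\qquad \mu_s(\{a\}\times d\theta)=\frac1{s!}\prod_{k=1}^s\frac{Q_0(d\theta_k)}{a_k}. \tag{S.2}
$$

## S.1 Proof of Proposition 1

The first lemma shows that perturbations of overlapping components cannot cancel. Let $V_j$ be the closed ball of radius $\eta$ about $\theta_j^*$.

**Lemma S.1.** *If $\eta$ is small enough, then for all $\theta_j,\theta_j'\in V_j$ and $w_j,w_j'>0$,*

$$
\Big\|\sum_{j=1}^t(w_jg_{\theta_j}-w_j'g_{\theta_j'})\Big\|\ge c\sum_{j=1}^t\big(|w_j-w_j'|+w_j|\theta_j-\theta_j'|^{\gamma/2}\big).
$$

*Proof.* Choose a unit vector $e$, a number $\sigma>0$ and a labelling such that $e\cdot(\theta_j^*-\theta_{j+1}^*)\ge3\sigma$ for $j<t$. Let $\lambda(e)$ be the essential supremum of $e\cdot x$ over $S$. The open half-space $W=\{x:e\cdot x>\lambda(e)-\sigma\}$ meets $S$ in a set of positive measure.

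Let $h$ be either $g$ or $1_S$. We claim that the linear map $\varphi\mapsto(\int\varphi h,\int h\nabla\varphi)$ from $C_c^\infty(W)$ to $\mathbb R^{1+d}$ is onto. Otherwise $\partial_vh=yh$ on $W$ in the sense of distributions, for some $(y,v)\ne0$. If $v=0$, then $h=0$ almost everywhere on $W$. If $v\ne0$, then $h(x)\exp(-y\,v\cdot x/|v|^2)$ is almost everywhere equal to a function that is constant along lines parallel to $v$ within $W$. These lines meet $W$ in unbounded sets and $S$ is bounded, so again $h=0$ almost everywhere on $W$. Both conclusions are false, which proves the claim.

Choose test functions mapped to the standard basis and collect them in a vector $\Phi$. Taylor expansion of $\Phi$ gives

$$
\int\Phi(x)\{h(x-u)-h(x)+yh(x)\}\,dx=(y,u)+O(|u|^2),
$$

with a remainder that does not depend on $y$. For small $u$ and all real $y$, both the $L^1(W)$ and the $L^2(W)$ norm of the function in braces are therefore at least $c(|y|+|u|)$. We deduce that, for small $u$,

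$$
\|g_u-g+yg\|_{L^2(W)}\ge c(|y|+|u|^{\gamma/2}). \tag{S.3}
$$

For $\gamma=2$ this is the case $h=g$. For $\gamma=1$, the case $h=1_S$, $y=0$ shows that $W\cap\{S\triangle(S+u)\}$ has measure at least $c|u|$. On this set $|g_u-g|\ge\inf_Sg$, so $\|g_u-g\|_{L^2(W)}\ge c|u|^{1/2}$. The left side of (S.3) is already known to be at least $c|y|$, and the triangle inequality gives (S.3).

Now put $D_j=w_jg_{\theta_j}-w_j'g_{\theta_j'}$ and $D=\sum_jD_j$. Let $d_j$ be the $j$th summand on the right side of the lemma. By (S.1), $\|D_j\|\le Cd_j$. For small $\eta$, apply (S.3) with $u=\theta_j-\theta_j'$ and $y=1-w_j'/w_j$ to get $\|D_j\|_{L^2(\theta_j'+W)}\ge cd_j$. If $\eta\le\sigma$, every $D_i$ with $i>j$ vanishes almost everywhere on $\theta_j'+W$. Hence

$$
cd_j\le\|D\|+C\sum_{i<j}d_i,
$$

and induction on $j$ completes the proof. $\square$

Fix such an $\eta<1$, small enough that the $V_j$ are disjoint and $Q_0(\bigcup_jV_j)\le1/8$.

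We next construct the tests. Consider the polynomials

$$
h_0(\theta)=\prod_{j=1}^t|\theta-\theta_j^*|^2,\qquad h_j(\theta)=\prod_{i\ne j}\frac{|\theta-\theta_i^*|^2}{|\theta_j^*-\theta_i^*|^2}\quad(1\le j\le t).
$$

The map $\psi\mapsto\int\psi(\cdot+x)g(x)\,dx$ preserves the leading homogeneous part of a polynomial, so it is a bijection on polynomials of degree at most $2t$. Take the preimages of $h_0,\dots,h_t$ and set them to zero outside a ball containing $\Theta+S$. This gives bounded functions $\psi_0,\dots,\psi_t\in L^2$ with $\int\psi_jg_\theta=h_j(\theta)$ for $\theta\in\Theta$.

The test functions are the $\psi_j$, with weight $\omega(\psi_j)=1$, and the functions

$$
\varphi=g_{\theta_j^*+r_nz}-\iota\,g_{\theta_j^*+r_nz'}\qquad(1\le j\le t;\ z,z'\in\mathbb Z^d;\ \iota\in\{0,1\}),
$$

with weight $\omega(\varphi)=\log(3+|z|+|z'|)$. Taking the supremum over this indexed family, define a seminorm on finite signed measures by

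$$
N_n(\mu)=\sup_\varphi\frac{n\,|\int\varphi\,d\mu|}{\omega(\varphi)\,(1+\sqrt n\,\|\varphi\|)}.
$$

The Cauchy–Schwarz inequality gives $N_n(D)\le\sqrt n\|D\|$ for $D\in L^1\cap L^2$. With $\mathbb P_n$ the empirical measure, set

$$
\Omega_n=\Omega_n(M)=\{N_n(\mathbb P_n-f)\le M\},\qquad N=N(a,\theta)=N_n(f_{a,\theta}-f).
$$

**Lemma S.2.** *We have $P^{(n)}\{\Omega_n(M)^c\}\le Ce^{-cM}$, with constants independent of $M$. Moreover, for every configuration,*

$$
E(1_{\Omega_n}L_{a,\theta})=P_{a,\theta}(\Omega_n\cap U^n)\le C_M\,e^{-cN}\prod_k\{1-\ell(\theta_k)\}^{a_k/2}. \tag{S.4}
$$

*Proof.* Consider independent observations whose densities are bounded by $\sup g$ and have average $\bar f$. The test functions are uniformly bounded, and $\sum_i\varphi(X_i)$ has variance at most $Cn\|\varphi\|^2$. By Bernstein's inequality, for $y\ge1$ this sum deviates from its mean by more than $y(1+\sqrt n\|\varphi\|)$ with probability at most $2e^{-cy}$.

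Take $y=x\,\omega(\varphi)$ and sum over the family. For $x$ above a fixed constant the series converges and is at most $Ce^{-cx}$, with new constants. After enlarging $C$, the event $N_n(\mathbb P_n-\bar f)\ge x$ has probability at most $Ce^{-cx}$ for every real $x$.

With $\bar f=f$ this is the first assertion. With $\bar f=f_{a,\theta}$, the triangle inequality gives $P_{a,\theta}(\Omega_n)\le Ce^{-c(N-M)}$. Also $P_{a,\theta}(U^n)=\prod_k\{1-\ell(\theta_k)\}^{a_k}$. The probability of the intersection is at most the geometric mean of these two bounds. $\square$

**Lemma S.3.** *Let $F=\sum_{j\le t}w_jg_{\theta_j}$ and $F'=\sum_{j\le t}w_j'g_{\theta_j'}$, with $w_j,w_j'\in(0,1]$ and $\theta_j,\theta_j'\in V_j$. Write $\theta_j=\theta_j^*+r_nz_j$, $\theta_j'=\theta_j^*+r_nz_j'$ and $\zeta=\max_j(|z_j|+|z_j'|)$. Then*

$$
\Delta:=\sum_{j=1}^t\big(\sqrt n\,|w_j-w_j'|+w_j|z_j-z_j'|^{\gamma/2}\big)\le C\{1+N_n(F-F')\}\log(3+\zeta).
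$$

*Proof.* Write

$$
D=F-F'=\sum_jw_j(g_{\theta_j}-g_{\theta_j'})+\sum_j(w_j-w_j')g_{\theta_j'},
$$

and obtain $\tilde D$ by rounding all $z_j,z_j'$ to $\mathbb Z^d$. Since $r_n^{\gamma/2}=n^{-1/2}$, (S.1) gives $\sqrt n\|D-\tilde D\|\le C$. The function $\tilde D$ is a linear combination of $2t$ test functions. The definition of $N_n$ and (S.1) therefore give

$$
n|\langle D,\tilde D\rangle|\le CN_n(D)(1+\Delta)\log(3+\zeta).
$$

Let $y=\sqrt n\|D\|$. By Lemma S.1, $\Delta\le Cy$, so

$$
y^2=n\langle D,D-\tilde D\rangle+n\langle D,\tilde D\rangle\le Cy+CN_n(D)(1+y)\log(3+\zeta).
$$

If $y\le1$ the lemma is immediate. Otherwise divide by $y$. $\square$

**Lemma S.4.** *There is $c_0>0$ such that every configuration with all locations in $\Theta$ has the following properties:*

1. $\sum_kw_k\delta(\theta_k)^2\le CN/\sqrt n$;
2. *if $N\le c_0\sqrt n$, then $\sum_{k:\theta_k\in V_j}w_k\ge p_j/2$ for every $j$;*
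3. $\|f_{a,\theta}-f\|_1\le C(N/\sqrt n)^{1/4}$.

*Proof.* Put $\varepsilon=N/\sqrt n$. Testing against $\psi_0,\dots,\psi_t$ gives

$$
\sum_kw_kh_0(\theta_k)\le C\varepsilon,\qquad\Big|\sum_kw_kh_j(\theta_k)-p_j\Big|\le C\varepsilon.
$$

As $h_0\ge c\delta^2$, part 1 follows. For the other parts we may assume $\varepsilon\le1$. On $\Theta$ we have $|h_j-1_{V_j}|\le C\delta$. By part 1 and Jensen's inequality, the total weight in $V_j$ differs from $p_j$ by at most $C\varepsilon^{1/2}$, which proves part 2. Finally, (S.1) gives

$$
\|f_{a,\theta}-f\|_1\le C\varepsilon^{1/2}+C\sum_kw_k\delta(\theta_k)^{1/2}\le C\varepsilon^{1/4}.\qquad\square
$$

The next lemma is the main estimate. Let $\nu_s$ be the measure with density $\prod_k\{1-\ell(\theta_k)\}^{a_k/2}$ with respect to $\mu_s$. It is carried by configurations with locations in $\Theta$, and its total mass is at most $\Lambda_n^s/s!$.

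**Lemma S.5.** *For $s\ge0$ and $x\ge1$,*

$$
\nu_{t+s}(N\le x)\le C\{(s+1)x\}^C\,v_n\frac{\Lambda_n^s}{s!}.
$$

*Suppose also that $s\ge1$, $x\le c_0\sqrt n$ and $J\le n$. If we count only configurations in which more than $t$ clusters have size above $J$, then one factor $\Lambda_n$ may be replaced by $\Lambda_n-\Lambda_J$.*

*Proof.* If $x>c_0\sqrt n$, the bound on the total mass suffices, because $\Lambda_n^t\le C(\log n)^t\le Cx^Cv_n$.

Let $x\le c_0\sqrt n$ and put $\sigma=(s+1)x$. By Lemma S.4, each $V_j$ contains a cluster of weight at least $p_j/\{2(t+s)\}\ge c/(s+1)$. Choose one for each $j$ and call it principal. The labels of these $t$ clusters can be chosen in at most $(t+s)!/s!$ ways. By symmetry we may take them to be $1,\dots,t$, on replacing the factor $1/(t+s)!$ in $\nu_{t+s}$ by $1/s!$.

Fix the remaining pairs $(a_k,\theta_k)$, $k>t$, and put $Y=1+\sum_{k>t}\delta(\theta_k)^{-2}$, which is finite almost everywhere. Let $\mathcal A$ be the set of all $(a_j,\theta_j)_{j\le t}$, with $\theta_j\in V_j\cap\Theta$ and $w_j\ge c/(s+1)$, that complete them to a configuration with $N\le x$.

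We first locate $\mathcal A$. Take one of its elements and let $F=\sum_{j\le t}w_jg_{\theta_j}$. Part 1 of Lemma S.4 gives $\sum_{k>t}w_k\le CxY/\sqrt n$. Hence

$$
N_n(F-f)\le x+\sqrt n\,\Big\|\sum_{k>t}w_kg_{\theta_k}\Big\|\le CxY.
$$

Lemma S.3 with $F'=f$ shows that $\zeta=\max_j|z_j|$ satisfies $\zeta^{\gamma/2}\le C\sigma Y\log(3+\zeta)$. Since $\gamma\ge1$, we obtain $\zeta\le C(\sigma Y)^4$.

We next bound the diameter of $\mathcal A$. Let $F,F'$ correspond to two of its elements. The remaining clusters cancel in the difference of the two configurations, so $N_n(F-F')\le2x$. By the previous step, the logarithm in Lemma S.3 is at most $C\sigma(1+\log Y)$. With $R=C\sigma^2(1+\log Y)\ge1$, that lemma yields

$$
|a_j-a_j'|\le R\sqrt n,\qquad|\theta_j-\theta_j'|\le R^2r_n\qquad(j\le t).
$$

The sum $a_1+\dots+a_t$ is fixed, so at most $(3R\sqrt n)^{t-1}$ vectors of sizes occur in $\mathcal A$. Each has $\prod_{j\le t}a_j^{-1}\le C\sigma^tn^{-t}$. The locations lie in a set of $Q_0^{\otimes t}$-measure at most $C(R^2r_n)^{dt}$. Since $n^{(t-1)/2}n^{-t}r_n^{dt}=v_n$, the mass of $\mathcal A$ under $\prod_{j\le t}a_j^{-1}Q_0(d\theta_j)$ is at most

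$$
C\sigma^C(1+\log Y)^Cv_n\le C\sigma^CY^{1/8}v_n\le C\sigma^Cv_n\prod_{k>t}\delta(\theta_k)^{-1/4}.
$$

The last step uses $Y\le(s+1)\prod_{k>t}\delta(\theta_k)^{-2}$.

Summing and integrating over each remaining pair $(a_k,\theta_k)$ now contributes at most $\Lambda_n$. In the second assertion, one of the $s$ remaining clusters has size above $J$. It contributes at most $\Lambda_n-\Lambda_J$, and the $s$ choices of its label are absorbed in $\sigma^C$. $\square$

*Proof of Proposition 1.* The probability of $\Omega_n(M)^c$ is bounded in Lemma S.2. Apply (S.4) and Lemma S.5 on each set $\{i\le N<i+1\}$, sum over the integers $i\ge\lfloor x\rfloor$, and use $(s+1)^C\le C'2^s$. For all $x\ge0$ this gives

$$
\int_{N\ge x}E(1_{\Omega_n}L_{a,\theta})\,d\mu_{t+s}\le C_M\,e^{-cx}\,v_n\frac{(2\Lambda_n)^s}{s!}. \tag{S.5}
$$

By (S.2), the proposition is the case $x=0$. $\square$

## S.2 Proof of Proposition 2

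In this section $w$ is an arbitrary probability vector of length $s$. Put

$$
F_{w,\theta}=\sum_kw_kg_{\theta_k},\qquad L^+_{w,\theta}=\sum_a\frac{n!}{\prod_ka_k!}\Big(\prod_kw_k^{a_k}\Big)L_{a,\theta},
$$

where the second sum runs over positive integers with total $n$. The Dirichlet integral and (S.2) give

$$
Z_{n,s}=\frac1{n\,s!}\iint L^+_{w,\theta}\,\frac{dw}{\prod_kw_k}\,Q_0^{\otimes s}(d\theta). \tag{S.6}
$$

Here $dw$ is Lebesgue measure in any $s-1$ of the coordinates, and is a unit mass if $s=1$.

The function $L^+_{w,\theta}\prod_if(X_i)$ is the density of an independent sample from $F_{w,\theta}$, restricted to the event that every component is used. The Hellinger bound on the total variation distance between product measures gives

$$
E(1-L^+_{w,\theta})_+\le\sqrt n\,\big\|\sqrt{F_{w,\theta}}-\sqrt f\big\|+\sum_k(1-w_k)^n. \tag{S.7}
$$

Suppose the right side is at most $b$ on a set of parameters. By Markov's inequality, the average of $L^+$ under any given probability measure on that set is then at least $1/2$ with probability at least $1-2b$.

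First take $s=t$, fix $\varepsilon\in(0,1)$, and consider the set

$$
|w_j-p_j|\le\varepsilon n^{-1/2}\quad(j<t),\qquad|\theta_j-\theta_j^*|\le\varepsilon r_n\quad(j\le t). \tag{S.8}
$$

For nonnegative numbers, $\{(\sum x_j)^{1/2}-(\sum y_j)^{1/2}\}^2\le\sum(x_j^{1/2}-y_j^{1/2})^2$. Together with B2, this bounds the right side of (S.7) by $C\sqrt\varepsilon+o(1)$. By B3, the set (S.8) has mass at least $c_\varepsilon n^{-(t-1)/2}r_n^{dt}$ under the measure in (S.6). Thus $Z_{n,t}\ge c_\varepsilon v_n$ with probability at least $1-C\sqrt\varepsilon-o(1)$, which is the first assertion.

Now let $Q_0(H)>0$ and $s=t+1$. In addition to (S.8), require

$$
\theta_{t+1}\in H,\qquad n^{-1}\log n\le y:=w_{t+1}\le n^{-1+\kappa/3}.
$$

As $y=o(n^{-1/2})$, we still have $|w_t-p_t|\le t\varepsilon n^{-1/2}$ for large $n$. The preceding argument shows that $\sqrt{F_{w,\theta}}$ is within $C\sqrt{\varepsilon/n}$ of $(f+yg_{\theta_{t+1}})^{1/2}$ in $L^2$.

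For $\theta\in H$, the function $g_\theta$ vanishes almost everywhere outside $U$. On $U$,

$$
\big(\sqrt{f+yg_\theta}-\sqrt f\big)^2\le\min\big(yg_\theta,\ y^2g_\theta^2/f\big)\le(yg_\theta)^{1+\kappa}f^{-\kappa}.
$$

By B1, $\int_Uf^{-\kappa}\le\sum_jp_j^{-\kappa}\int_Sg^{-\kappa}<\infty$. Moreover $ny^{1+\kappa}\le n^{-\kappa/3}$ and $(1-y)^n\le1/n$. So the right side of (S.7) is again at most $C\sqrt\varepsilon+o(1)$.

The mass of the parameter set has gained the factor $Q_0(H)\int dy/y\ge c\log n$. The second assertion follows as before. $\square$

## S.3 Proof of Proposition 3

We first show that one more observation changes $Z_{n,t}$ little. Observation $n+1$ either joins an existing block or forms a new one, so

$$
Z_{n+1,t}=\frac n{n+1}\int L_{a,\theta}\,\frac{f_{a,\theta}(X_{n+1})}{f(X_{n+1})}\,d\mu_t+\frac{Z_{n,t-1}}{n+1}\,\frac{m(X_{n+1})}{f(X_{n+1})}.
$$

Integrating over $X_{n+1}$ gives

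$$
E\{1_{\Omega_n}|Z_{n+1,t}-Z_{n,t}|\}\le\int E(1_{\Omega_n}L_{a,\theta})\big(\|f_{a,\theta}-f\|_1+n^{-1}\big)\,d\mu_t+E(1_{\Omega_n}Z_{n,t-1}).
$$

By (S.4), only configurations with locations in $\Theta$ contribute. Those with $t-1$ clusters have $N>c_0\sqrt n$ by Lemma S.4, so the last term is at most $Ce^{-c\sqrt n}\Lambda_n^{t-1}$. In the integral, use (S.5) where $N\ge n^{1/4}$. Elsewhere use part 3 of Lemma S.4 and Proposition 1. For every fixed $M$ we obtain

$$
E\{1_{\Omega_n(M)}|Z_{n+1,t}-Z_{n,t}|\}=o(v_n). \tag{S.9}
$$

Next we truncate the sizes of the extra clusters. Fix $s,J\ge1$. For $a\in\{1,\dots,J\}^s$ with sum $\bar a$, let $\mathrm{av}_A$ denote the average over tuples $A=(A_1,\dots,A_s)$ of disjoint subsets of $\{1,\dots,n\}$ with sizes $a$. Let $X_{-A}$ be the other $n-\bar a$ observations, and define

$$
\xi_A=\prod_{k=1}^s\frac{m(X_{A_k})}{\prod_{i\in A_k}f(X_i)},\qquad Z_n^J=\frac1{s!}\sum_{a\in\{1,\dots,J\}^s}\frac{\mathrm{av}_A\{\xi_A\,Z_{n-\bar a,t}(X_{-A})\}}{\prod_ka_k}.
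$$

Expanding $Z_{n-\bar a,t}$ shows that $Z_n^J$ has the same summands as $Z_{n,t+s}$, except that a partition with $i$ blocks of size at most $J$ is counted $\binom is$ times. This multiplicity is at most $2^{t+s}$. It equals one when exactly $t$ blocks have size above $J$.

Configurations with $N\ge n^{1/4}$ are negligible by (S.5). For large $n$, part 2 of Lemma S.4 shows that all other contributing configurations have at least $t$ clusters of size above $J$. Those with more than $t$ are bounded by (S.4) and the second assertion of Lemma S.5, summed over the sets $\{i\le N<i+1\}$. Therefore

$$
\limsup_n\,v_n^{-1}E\{1_{\Omega_n(M)}|Z_{n,t+s}-Z_n^J|\}\le C_{M,s}(\Lambda_\infty-\Lambda_J). \tag{S.10}
$$

It remains to find the limit of $Z_n^J/Z_{n,t}$. Let $\Omega_n'=\bigcap_{i=0}^{sJ}\Omega_{n-i}(M)$, whose probability is arbitrarily close to one for large $M$. Replacing one observation changes $N_{n'}(\mathbb P_{n'}-f)$ by at most a constant, for any sample size $n'$. Hence, on $\Omega_n'$, every subsample of size $n'\in[n-sJ,n]$ satisfies the condition defining $\Omega_{n'}(M+CsJ)$.

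Restore the observations in $A$ one at a time and apply (S.9) at each step. Uniformly in $A$, this gives

$$
E\{1_{\Omega_n'}|Z_{n,t}-Z_{n-\bar a,t}(X_{-A})|\}=o(v_n).
$$

The variable $\xi_A$ is independent of $X_{-A}$ and has mean $\prod_ku_{a_k}$, where $u_i=\int(1-\ell)^i\,dQ_0$. By Proposition 1, for $y>0$,

$$
E\{1_{\Omega_n'}(\xi_A-y)_+Z_{n-\bar a,t}(X_{-A})\}\le Cv_nE(\xi_A-y)_+.
$$

Finally, $\mathrm{av}_A\min(\xi_A,y)$ is a bounded $U$-statistic of fixed order, so it converges in probability to its mean. Combine these three facts with $v_n/Z_{n,t}=O_P(1)$, letting first $n$ and then $y$ tend to infinity. We obtain, in probability,

$$
\frac{Z_n^J}{Z_{n,t}}\to\frac1{s!}\Big(\sum_{i=1}^J\frac{u_i}i\Big)^s.
$$

Since $\sum_{i\ge1}u_i/i=\Lambda$, the result follows from (S.10) and Proposition 2 on letting $J\to\infty$. $\square$

## S.4 Proof of Theorem 1

Put

$$
b_n(\alpha)=\prod_{i=1}^{n-1}\Big(1+\frac\alpha i\Big)^{-1},\qquad I_n=\int\alpha^{t-1}b_n(\alpha)\,\pi(d\alpha),\qquad\pi_n(d\alpha)=\frac{\alpha^{t-1}b_n(\alpha)\,\pi(d\alpha)}{I_n}.
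$$

Since $n!\,\alpha^s/\alpha^{(n)}=n\alpha^{s-1}b_n(\alpha)$, the measure $\pi_n$ is the law of $\alpha$ given $K_n=t$. We have $b_n(\alpha)\ge(en)^{-\alpha}$, so $I_n\ge cn^{-C}$ for every prior.

The derivative of $-\log b_n$ is $\sum_{i<n}(i+\alpha)^{-1}\ge\log\{(n+\alpha)/(1+\alpha)\}$. Hence, for large $n$,

$$
b_n(\alpha)\le b_n(\alpha')\,n^{-(\alpha-\alpha')/2}\qquad(0\le\alpha'\le\alpha\le\log^2n). \tag{S.11}
$$

The next lemma makes a tail condition on $\pi$ unnecessary.

**Lemma S.6.** *For every $\pi$ and every $q>0$, the event $G_n=\{K_n<t\}\cup\{\alpha>\log^2n\}$ satisfies $\mathrm{pr}(G_n\mid X_{1:n})=o_P(n^{-q})$.*

*Proof.* Divide the numerator and denominator in Bayes' formula by $\prod_if(X_i)$. The denominator is at least $nI_nZ_{n,t}$, whose reciprocal is $O_P(n^C)$ by Proposition 2. The numerator, multiplied by $1_{\Omega_n}$, has expectation $\mathrm{pr}(G_n,\ X_{1:n}\in\Omega_n\cap U^n)$. It suffices to bound this by $Ce^{-c\log^2n}$.

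By (S.4), configurations with $N>c_0\sqrt n$ contribute at most $Ce^{-c\sqrt n}$, and those with a location outside $\Theta$ contribute nothing. For all others, Lemma S.4 shows that $K_n\ge t$ and that at least half of the $n$ latent parameters lie in $V=\bigcup_jV_j$. On $G_n$ we must then have $\alpha>\log^2n$.

Given $\alpha$, write $\tilde P(V)=Y_1/(Y_1+Y_2)$ with independent unit-rate Gamma variables. Their shapes are $\alpha Q_0(V)\le\alpha/8$ and $\alpha Q_0(V^c)\ge7\alpha/8$. Thus

$$
\mathrm{pr}\{\tilde P(V)\ge1/4\mid\alpha\}\le E\{e^{(3Y_1-Y_2)/6}\}\le\{2(6/7)^7\}^{\alpha/8}=e^{-c\alpha}.
$$

If $\tilde P(V)<1/4$, Hoeffding's inequality bounds by $e^{-n/8}$ the probability that at least half of the latent parameters lie in $V$. This gives the required bound. $\square$

Define

$$
C_{n,s}=\int_0^{\log^2n}\alpha^s\,\pi_n(d\alpha),\qquad T_n=\sum_{s\ge1}C_{n,s}\frac{Z_{n,t+s}}{Z_{n,t}}.
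$$

As in (5), the $s$th term of $T_n$ equals $\mathrm{pr}(K_n=t+s,\ \alpha\le\log^2n\mid X_{1:n})$ divided by $\mathrm{pr}(K_n=t\mid X_{1:n})$. Lemma S.6 therefore gives, for every $q>0$,

$$
\mathrm{pr}(K_n=t\mid X_{1:n})=\frac{1-o_P(n^{-q})}{1+T_n}. \tag{S.12}
$$

**Lemma S.7.** *The set $H$ is contained in the convex hull of $\theta_1^*,\dots,\theta_t^*$.*

*Proof.* If $\theta\in H$, then $\theta+S\subset U$ up to a null set. With $\lambda(e)$ as in Lemma S.1, we get $e\cdot\theta+\lambda(e)\le\max_je\cdot\theta_j^*+\lambda(e)$ for every unit vector $e$. So no hyperplane strictly separates $\theta$ from the $\theta_j^*$. $\square$

*Proof of Theorem 1.* Suppose $Q_0(H)=0$ and A1–A2 hold. Propositions 1 and 2 and Markov's inequality give

$$
T_n=O_P\Big\{\int_0^{\log^2n}(e^{2\alpha\Lambda_n}-1)\,\pi_n(d\alpha)\Big\}.
$$

Eventually $2\Lambda_n\le(\log n)/4$. By $e^x-1\le xe^x$ and (S.11) with $\alpha'=0$, the integral is then at most

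$$
\frac{2\Lambda_n}{I_n}\int\alpha^tn^{-\alpha/4}\,\pi(d\alpha).
$$

By A2 the last integral is $O\{(\log n)^{-t-\beta-1}\}$, since values of $\alpha$ outside a fixed neighbourhood of zero contribute $O(n^{-c})$. Restricting $I_n$ to $\alpha\le1/\log n$ gives $I_n\ge c(\log n)^{-t-\beta}$. Hence $T_n=O_P(\Lambda_n/\log n)=o_P(1)$, and part 1 follows from (S.12).

Now suppose $Q_0(H)>0$ and let $\pi$ be arbitrary. Lemma S.7 implies $t\ge2$. Since

$$
\frac1{b_n(\alpha)}\ge\frac{\alpha^{t-2}}{(t-2)!}\,\alpha\sum_{i=t-1}^{n-1}\frac1i,
$$

we have $I_n\le C/\log n$ for large $n$. Put $\bar\alpha_n=E(\alpha\mid K_n=t)$. Jensen's inequality gives

$$
\frac{I_{n+1}}{I_n}=\int\frac{\pi_n(d\alpha)}{1+\alpha/n}\ge e^{-\bar\alpha_n/n}.
$$

If $\bar\alpha_n\le1/(2\log n)$ held for all large $n$, we would get $I_n\ge c(\log n)^{-1/2}$, a contradiction. So $\bar\alpha_n>1/(2\log n)$ for infinitely many $n$.

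By Propositions 1 and 2, there is $c>0$ such that $Z_{n,t+1}/Z_{n,t}\ge c\log n$ with probability at least $1/2$ for all large $n$. Along the subsequence just found, (5) gives $\mathrm{pr}(K_n=t\mid X_{1:n})\le(1+c/2)^{-1}$ with probability at least $1/2$. This proves part 2. $\square$

## S.5 Proof of Theorem 2

In each case we show that $H$ is Lebesgue null. Case (a) follows from Lemma S.7.

For convex $S$, replacing $S$ by $\bar S$ does not change $\ell$, so we write $S$ for the closure. Then $U$ is closed and $S$ is the closure of its interior. Consequently $\theta\in H$ if and only if $\theta+S\subset U$.

For (b), let $\theta\in H$. For $x\in S$ put

$$
J(x)=\{j:x+\theta\in\theta_j^*+S\},\qquad\Psi(x)=\mathrm{conv}\{x+\theta-\theta_j^*:j\in J(x)\}.
$$

Each $\Psi(x)$ is a nonempty compact convex subset of $S$. The graph of $\Psi$ is closed, because $J(x')\subset J(x)$ for $x'$ near $x$. By the theorem of Kakutani (1941), a correspondence with these properties on a compact convex set has a fixed point $x\in\Psi(x)$. This means that $\theta\in\mathrm{conv}\{\theta_j^*:j\in J(x)\}$. By assumption $|J(x)|\le d$, so $H$ lies in a finite union of hyperplanes.

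For (c), suppose $H$ has positive measure. Let $\theta$ be a Lebesgue density point of $H$ different from all $\theta_j^*$, and fix $x\in\partial S$. By convexity, the set $\{u:x+u\in\operatorname{int}S\}$ has positive lower density at the origin. It therefore contains some $u$ with $\theta-u\in H$. Then $x-u+\theta-\theta_j^*\in S$ for some $j$. The midpoint of this point and $x+u$ is $x+(\theta-\theta_j^*)/2$, and it is interior to $S$. Thus the $t$ vectors $\theta-\theta_j^*$ illuminate the boundary, and $t\ge\mathrm{ill}(S)$.

For the converse we use the classical passage from illumination to covering. Let $v_1,\dots,v_t$ be distinct vectors that illuminate the boundary. The sets $\{x\in S:x+\varepsilon v_j\in\operatorname{int}S\}$ are relatively open and increase as $\varepsilon$ decreases. Their union over $j$ and $\varepsilon>0$ is $S$. By compactness, $S\subset\bigcup_j(\operatorname{int}S-\varepsilon v_j)$ for all small $\varepsilon$.

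Take $\theta_0$ in an open ball on which $q_0$ is bounded away from zero. Put $\theta_j^*=\theta_0-\varepsilon v_j$, with $\varepsilon$ so small that these points lie in the ball. Then

$$
\theta_0+S\subset\bigcup_j(\theta_j^*+\operatorname{int}S).
$$

By compactness, this inclusion persists under small changes of $\theta_0,\theta_1^*,\dots,\theta_t^*$. For all nearby locations, $H$ thus contains a neighbourhood of $\theta_0$. Part 2 of Theorem 1 applies. $\square$

## S.6 Proof of Theorem 3

**Lemma S.8.** *If $S$ is semialgebraic and $Q_0(H)=0$, then (4) holds.*

*Proof.* Let $\varrho(\theta)$ be the supremum of the radii of open balls contained in $(\theta+S)\setminus U$, or zero if there are none. This function is $1$-Lipschitz, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic set has positive measure exactly when it has nonempty interior, so the zero set of $\varrho$ is $H$. By Hölder's inequality and B1,

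$$
c\,\varrho(\theta)^d\le\mathrm{vol}\{(\theta+S)\setminus U\}\le\ell(\theta)^{\kappa/(1+\kappa)}\Big(\int_Sg^{-\kappa}\Big)^{1/(1+\kappa)}.
$$

We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_2|^q\le C|F_1|$ for some $q,C>0$. Apply it to $\varrho$ and $\mathrm{dist}(\cdot,H)$ on a closed ball containing $\Theta$. This gives $\ell\ge c\,\mathrm{dist}(\cdot,H)^C$ on $\Theta$.

The boundary of the semialgebraic set $H$ lies in the zero set of a nonzero polynomial $h$. Hence $|h|\le C\,\mathrm{dist}(\cdot,H)$ on $\Theta\setminus H$, and $\ell\ge c|h|^C$ there. The function $\log|h|$ is locally square integrable, $q_0$ is bounded, and $\ell=1$ outside $\Theta$. Since $Q_0(H)=0$, (4) follows. $\square$

*Proof of Theorem 3.* The constant $\Lambda$ is finite by (4), and positive because $\ell<1$ near $\theta_1^*$.

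We first study $\pi_n$. For large $n$, the function $\alpha^tb_n(\alpha)$ decreases on $[\log^2n,\infty)$, since $\sum_{i<n}\alpha/(i+\alpha)>t$ there. By (S.11) and $I_n\ge cn^{-C}$,

$$
\int_{\alpha>\log^2n}(1+\alpha)\,\pi_n(d\alpha)=o(n^{-q})\quad\text{for every }q>0. \tag{S.13}
$$

Next, for $i\in\{0,1\}$ and fixed $\varepsilon,y>0$,

$$
\int_{\alpha_0+2\varepsilon}^{\log^2n}\alpha^ie^{y\alpha}\,\pi_n(d\alpha)=o\Big\{\int_0^{\alpha_0+\varepsilon}\alpha^i\,\pi_n(d\alpha)\Big\}. \tag{S.14}
$$

To see this, multiply both integrals by $I_n/b_n(\alpha_0+\varepsilon)$. The one on the right becomes at least $\int_0^{\alpha_0+\varepsilon}\alpha^{t-1+i}\,\pi(d\alpha)>0$. By (S.11), the one on the left becomes at most

$$
\sup_{\alpha\ge\alpha_0+2\varepsilon}\alpha^{t-1+i}e^{y\alpha}n^{-(\alpha-\alpha_0-\varepsilon)/2}\to0.
$$

It follows from (S.13) and (S.14) that $C_{n,s}\to\alpha_0^s$ for each $s$, and that $\int_0^{\log^2n}e^{y\alpha}\,\pi_n(d\alpha)$ is bounded for each $y$. By Proposition 3, the $s$th term of $T_n$ tends to $(\alpha_0\Lambda)^s/s!$ in probability. By Proposition 1, for all $s_0$,

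$$
E\Big(1_{\Omega_n}\sum_{s>s_0}C_{n,s}Z_{n,t+s}\Big)\le C_M\,v_n2^{-s_0}\int_0^{\log^2n}e^{4\Lambda_\infty\alpha}\,\pi_n(d\alpha).
$$

Together with Proposition 2, this shows that $T_n\to e^{\alpha_0\Lambda}-1$ in probability. The Poisson limit follows from (S.12) and Lemma S.6.

Now let $\alpha_0=0$. By Propositions 1 and 2, the terms of $T_n$ with $s\ge2$ sum to

$$
O_P\Big\{\int_0^{\log^2n}\alpha^2e^{2\Lambda_\infty\alpha}\,\pi_n(d\alpha)\Big\}=o_P(C_{n,1}).
$$

For the equality, split the integral at $2\varepsilon$, use (S.14) with $i=1$, and let $\varepsilon\to0$. Hence $T_n/C_{n,1}\to\Lambda$ in probability.

Since $I_n$ decreases in $n$ and $b_n(\alpha)\ge(en)^{-\alpha}$, we have $C_{n,1}\ge cn^{-C}$. Then (S.13) gives $C_{n,1}\sim E(\alpha\mid K_n=t)$, and (S.12) gives the stated rate.

Finally, for a Gamma prior substitute $y=\alpha\log n$ on the range $\alpha\le\log^2n$. We have $b_n(y/\log n)\to e^{-y}$, and (S.11) bounds this function by $e^{-y/2}$. By (S.13) and dominated convergence,

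$$
(\log n)\,E(\alpha\mid K_n=t)\to\frac{\Gamma(t+\nu)}{\Gamma(t+\nu-1)}=t+\nu-1.\qquad\square
$$
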